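\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage[numbers,square,comma,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The complexity of ultrametric $1$-median selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast one can find a point of an $n$-point ultrametric space whose
average distance to all points is within a factor of $1+\epsilon$ of the
smallest possible. If failure is allowed with probability $\delta\in[0,1/3]$,
the time and query complexities are both
$\Theta(\min\{(\log(1/\delta))/\epsilon^2,\,n/\epsilon,\,n^2\})$
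for all $0<\epsilon\le 1/64$ and $n\ge512$.
The bound of $O(n/\epsilon)$ is attained deterministically.
\end{abstract}

\section{Introduction}

An ultrametric on a nonempty set $M$ is a symmetric function
$d\colon M\times M\to[0,\infty)$ that vanishes exactly on the pairs $(x,x)$ and
obeys
$$
d(x,z)\le\max\{d(x,y),\,d(y,z)\}
$$
for all $x,y,z\in M$. Every ultrametric is a metric.

A $1$-median of a finite metric space is a point whose average distance to the
points of the space is smallest. A point is an $\alpha$-approximate $1$-median
if its average distance is at most $\alpha$ times as large. In
{\sc metric $1$-median}, we look for a $1$-median of an $n$-point space by
querying distances. In {\sc ultrametric $1$-median}, the space is promised to be
ultrametric.

For general metrics, Indyk~\cite{Ind99,Ind00} finds a $(1+\epsilon)$-approximate
$1$-median by a Monte Carlo algorithm in $O(n/\epsilon^2)$ time. In time
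independent of $n$, a ratio of $2+\epsilon$ is possible and a ratio of
$2-\epsilon$ is not~\cite{Cha12}. For constant $\epsilon$, a Las Vegas
$(2-\epsilon)$-approximation needs $\Omega(n^2)$ queries~\cite{Cha17}, and a
deterministic $(4-\epsilon)$-approximation is impossible with $o(n^2)$
queries~\cite{Cha18}. Chang shows that ultrametrics are much easier:

\begin{theorem}[\cite{Cha20}]\label{thm:chang}
For every $\epsilon>0$, a $(1+\epsilon)$-approximate $1$-median of an
ultrametric space can be found with probability greater than $1-\epsilon$ in
$O((\log^2(1/\epsilon))/\epsilon^3)$ time.
\end{theorem}

His algorithm measures the distance from each of
$O((\log(1/\epsilon))/\epsilon)$ random candidates to each of
$O((\log(1/\epsilon))/\epsilon^2)$ random points. To our knowledge, the exponent
$3$ has not been lowered since. The closest later work is by Carmel, Krauthgamer
and Petruschka~\cite{CKP26}. They prove that, with probability at least $4/5$, a
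uniform sample of $O((\log(1/\epsilon))/\epsilon^2)$ points preserves the
relative quality of all candidate medians up to a factor of $1+O(\epsilon)$.
This holds in Euclidean spaces and hence in finite ultrametric spaces. They also
show that constructing such a summary takes $\Omega(1/\epsilon^2)$ queries.
Their upper bound counts points rather than distances: evaluating $1/\epsilon$
candidates on the whole sample still takes more than $1/\epsilon^3$ queries.

This paper determines the complexity of the problem. With failure probability
$\delta\in[0,1/3]$, we find a $(1+\epsilon)$-approximate $1$-median of an
ultrametric space in worst-case time
\begin{equation}\label{eq:main}
O\left(\min\left\{\frac{\log(1/\delta)}{\epsilon^2},\;
\frac{n}{\epsilon},\;n^2\right\}\right),
\end{equation}
where $\log(1/0)=\infty$. We prove a matching lower bound, which holds even for
the expected number of queries (Theorem~\ref{thm:main}). In particular, the
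guarantee of Theorem~\ref{thm:chang} is achieved in
$O((\log(1/\epsilon))/\epsilon^2)$ time, a constant success probability in
$O(1/\epsilon^2)$ time, and certainty in $O(n/\epsilon)$ time without any
randomness. Unlike Chang's algorithm, ours choose their queries adaptively.

The saving comes from the following observation. Once the distances from a
well-chosen pivot are known, the only further information needed about a
candidate lies in one ball around it, and distinct such balls are disjoint. If
the ball holds a $q$ fraction of the points, its contribution can be estimated
from about $q/\epsilon^2$ samples, and the fractions $q$ add up to at most $1$.
We apply this recursively, in such a way that the costs, the errors and the
failure probabilities all form convergent series.

We borrow several ideas. Random candidates, and the fact that a point in a
sparsely populated ball around a $1$-median is nearly optimal, come from
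Chang~\cite{Cha20}. Lemma~\ref{lem:compress} follows the merge-and-reduce
scheme of Matou\v{s}ek~\cite{Mat95} and Chazelle and Matou\v{s}ek~\cite{CM96},
and Lemma~\ref{lem:good} produces a kind of relative
approximation~\cite{HS11}. Lemma~\ref{lem:H} is an instance of Heinrich's
multilevel Monte Carlo method~\cite{Hei01}. Elimination with growing sample
sizes is due to Even-Dar, Mannor and Mansour~\cite{EMM06}; we use the knockout
form of Falahatgar et al.~\cite{FOPS17} and group the contestants by variance
as in~\cite{LTZ21,ZT22}. Our recursion resembles the heavy-path
decomposition~\cite{ST83}.

\section{Deterministic algorithm}

Let $([n],d)$ be an ultrametric space, where $[n]=\{1,\ldots,n\}$ and $n\ge2$,
and let $0<\epsilon\le1$. A distance query, an arithmetic operation, a
comparison and the choice of a uniformly random point each take unit time. All
constants hidden by asymptotic notation are absolute. Write $t_+=\max\{t,0\}$.

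Lists of points may contain repetitions. For a nonempty list or set $X$, let
$\mu_X(A)$ be the fraction of the entries of $X$ that lie in $A\subseteq[n]$,
and let $f_X(x)$ be the average distance from $x$ to the entries of $X$. Put
$\mu=\mu_{[n]}$ and $f=f_{[n]}$. Fix a $1$-median $\OPT$ and let $r^*=f(\OPT)$.

A {\em ball} is a set $\Ball[x,r]=\{y:d(x,y)\le r\}$ with $r\ge0$. As the space
is finite, $\Ball(x,r)=\{y:d(x,y)<r\}$ is also a ball when $r>0$. The
ultrametric inequality has two standard consequences. First, any member of a
ball can serve as its center, with the same radius. Second, $d(x,v)=d(y,v)$
whenever $x$ and $y$ lie in a ball that excludes $v$. Hence
\begin{equation}\label{eq:local}
f(x)-f(y)=\mu(B)\,\bigl(f_B(x)-f_B(y)\bigr)
\quad\text{for all balls $B$ and $x,y\in B$.}
\end{equation}

\begin{lemma}\label{lem:identity}
For all $x,y,v\in[n]$ and $a=d(x,y)$,
$$
d(x,v)-d(y,v)=\bigl(a-d(y,v)\bigr)_+-\bigl(a-d(x,v)\bigr)_+.
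$$
\end{lemma}
\begin{proof}
By the ultrametric inequality, $\max\{a,d(x,v)\}=\max\{a,d(y,v)\}$. Apply
$\max\{a,t\}=t+(a-t)_+$ to both sides.
\end{proof}

Call a list {\em sorted} if, for every ball, the entries lying in that ball are
consecutive.

\begin{lemma}\label{lem:sort}
A list of $s$ points can be sorted in $O(s^2)$ time, with any prescribed entry
in the first position.
\end{lemma}
\begin{proof}
Begin at the prescribed entry and repeatedly move to a nearest unvisited entry.
The current entry is a center of every ball containing it. So the walk leaves a
ball only after visiting all the entries in that ball.
\end{proof}

\begin{lemma}\label{lem:compress}
Given a nonempty list $X$ of $m$ points and $K\in\mathbb{Z}^+$, one can
deterministically compute in $O(mK+K^2)$ time a sorted list $C$ of $K$ points
such that
$$
|\mu_C(B)-\mu_X(B)|\le 3/K\quad\text{for every ball $B$.}
$$
\end{lemma}
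\begin{proof}
Suppose that $s$ entries carry weights summing to $1$. To {\em reduce} them to
$k$ entries, sort them and assign them consecutive half-open subintervals of
$[0,1)$ with lengths equal to their weights. Then list the entries whose
intervals contain $0,1/k,\ldots,(k-1)/k$, each with weight $1/k$. This takes
$O(s^2+k)$ time and yields a sorted list. A ball of weight $t$ corresponds to a
single interval of length $t$, which contains between $kt-1$ and $kt+1$ of the
$k$ grid points. So the weight of every ball changes by at most $1/k$.

Cut $X$ into $b=\lceil m/K\rceil$ blocks of at most $K$ entries. Each block has
a {\em summary}, initially the block itself with uniform weights. In rounds
$i=1,2,\ldots$, pair up the blocks, leaving at most one unchanged, and merge
each pair. To summarize a merged block, mix the two old summaries in proportion
to the sizes of their blocks and reduce the mixture to $i^2K$ entries. When one
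block remains, reduce its summary to $K$ entries and output them as $C$.

By induction, after round $i$ the weight of any ball in a summary is within
$\sum_{j\le i}1/(j^2K)<2/K$ of its frequency in the block. The last reduction
adds at most $1/K$.

Round $i$ starts with $\lceil b/2^{i-1}\rceil$ blocks, so it performs at most
$b/2^{i-1}$ merges, each in $O(i^4K^2)$ time. The total over all rounds is
$O(bK^2)$. There are $\lceil\log_2b\rceil$ rounds, so the last reduction takes
$O((1+\log^4b)K^2)=O(bK^2)$ time as well.
\end{proof}

Thus a list of length $K$ can stand in for $X$ on all balls at once. This is
enough to approximate the $1$-median.

\begin{theorem}\label{thm:det}
{\sc Ultrametric $1$-median} has a deterministic $(1+\epsilon)$-approximation
algorithm running in $O(\min\{n/\epsilon,\,n^2\})$ time.
\end{theorem}
\begin{proof}
If $\epsilon<1/n$, compute $f$ at every point. Otherwise, apply
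Lemma~\ref{lem:compress} with $X=[n]$ and $K=\lceil18/\epsilon\rceil$, and
output an entry $x$ of $C$ minimizing $f_C$. This takes $O(n/\epsilon)$ time.

Let $z$ be an entry of $C$ nearest to $\OPT$. For every entry $v$ of $C$,
$$d(z,v)\le\max\{d(z,\OPT),\,d(\OPT,v)\}=d(\OPT,v).$$
Hence $f_C(x)\le f_C(z)\le f_C(\OPT)$. Let $a=d(x,\OPT)$. Averaging
Lemma~\ref{lem:identity} over the entries $v$ of any list $Y$ gives
$$
f_Y(x)-f_Y(\OPT)=\int_0^a\bigl(\mu_Y(\Ball[\OPT,r])-\mu_Y(\Ball[x,r])\bigr)\,dr.
$$
Comparing $Y=[n]$ with $Y=C$, we get $f(x)-r^*\le6a/K\le\epsilon a/3$. The
triangle inequality gives $a\le f(x)+r^*$. Therefore
$f(x)\le\frac{1+\epsilon/3}{1-\epsilon/3}\,r^*\le(1+\epsilon)r^*$.
\end{proof}

\section{Monte Carlo algorithm}

We use the following forms of the Chernoff, Hoeffding and Bernstein
inequalities.

\begin{fact}[see, e.g., \cite{BLM13}]\label{fact:tails}
Let $\bar Z$ be the average of $m$ independent copies of a random variable
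$Z\in[0,1]$ with mean $g$. For $0<\gamma\le1$ and $u>0$,
\begin{enumerate}[(a)]
\item $\Pr[\bar Z<(1-\gamma)g]\le e^{-\gamma^2gm/2}$ and
$\Pr[|\bar Z-g|>\gamma g]\le2e^{-\gamma^2gm/3}$;
\item $\Pr[|\bar Z-g|>\sqrt{u/m}]\le2e^{-2u}$;
\item $\Pr[|\bar Z-g|>\sqrt{2gu/m}+u/m]\le2e^{-u}$.
\end{enumerate}
\end{fact}

Our algorithm will only have guesses for the means $g$, and some guesses may be
too small. Truncating at the guess makes this harmless.

\begin{lemma}\label{lem:truncate}
In the setting of Fact~\ref{fact:tails}, for every $b>0$,
$$
\Pr\left[\,\bigl|\min\{\bar Z,b\}-\min\{g,b\}\bigr|>\sqrt{2bu/m}+u/m\right]
\le2e^{-u}.
$$
\end{lemma}
\begin{proof}
If $g\le b$, use Fact~\ref{fact:tails}(c) and the fact that truncation does not
increase differences. If $g>b$, then
$0\le b-\min\{\bar Z,b\}\le|b-(b/g)\bar Z|$, and we apply
Fact~\ref{fact:tails}(c) to $(b/g)Z$, whose mean is $b$.
\end{proof}

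\subsection{Selecting among weighted candidates}

A list is {\em uniform on} a set $B$ if its entries are independent and
uniformly distributed in $B$. The procedures of this subsection are
deterministic and receive their samples as a list. A sample is {\em fresh} if
it is the next unused entry of that list. The bounds on time and on the number
of samples hold for every list, random or not.

For a point $c$, a ball $B$ and a uniformly random ${\boldsymbol v}\in B$, let
$$
H(a)=\E\left[\bigl(a-d(c,{\boldsymbol v})\bigr)_+\right].
$$
By Lemma~\ref{lem:identity}, every $x$ with $d(x,c)=a$ satisfies
\begin{equation}\label{eq:split}
f_B(x)-f_B(c)=H(a)-\E\left[\bigl(a-d(x,{\boldsymbol v})\bigr)_+\right].
\end{equation}
We first estimate $H$, which is common to all candidates.

\begin{lemma}\label{lem:H}
Given $c$ and reals $R>0$ and $N\ge1$, one can build, from at most $6N$ samples
and in $O(N)$ time, a function $\widehat H$ on $[0,R]$ that can be evaluated in
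$O(\log(2N))$ time. If the samples are uniform on $B$ and $\lambda\ge1$, then
with probability at least $1-e^{-\lambda}/2$,
$$
\sup_{0\le a\le R}|\widehat H(a)-H(a)|=O\bigl(R\sqrt{\lambda/N}\bigr).
$$
\end{lemma}
\begin{proof}
Let $\ell=\lfloor\log_3N\rfloor$. For each level $0\le i\le\ell$, cut $[0,R]$
into $2^i$ equal intervals. For each such interval $[a_1,a_2]$, estimate
$H(a_2)-H(a_1)$ by averaging
$$(a_2-d(c,v))_+-(a_1-d(c,v))_+\in[0,2^{-i}R]$$
over $\lceil3^{-i}N\rceil$ fresh samples $v$. This uses at most
$\sum_i2^i\cdot2\cdot3^{-i}N\le6N$ samples.

Given $a$, let $a'$ be the largest multiple of $2^{-\ell}R$ not exceeding $a$.
Bisection finds $a'$ and writes $[0,a']$ as a union of non-overlapping intervals
of the above kind, at most one per level (none if $a'=0$). Let $\widehat H(a)$
be the sum of their estimates.

By Fact~\ref{fact:tails}(b), an estimate at level $i$ errs by more than
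$R(3/4)^{i/2}\sqrt{(\lambda+i+1)/N}$ with probability at most
$2e^{-2(\lambda+i+1)}$. The probability that this happens to any estimate is at
most $\sum_{i\ge0}2^{i+1}e^{-2(\lambda+i+1)}\le e^{-\lambda}/2$. Otherwise, since
$H(0)=0$, summing over the levels gives
$|\widehat H(a)-H(a')|=O(R\sqrt{\lambda/N})$. Finally,
$|H(a)-H(a')|\le2^{-\ell}R\le2R/\sqrt N$.
\end{proof}

Procedure {\sf select} in Fig.~\ref{fig:select} receives reals $R\ge0$ and
$N\ge1$, a point $c$, a list of $\lfloor30N\rfloor$ samples, and pairs
$(x_1,q_1),\ldots,(x_s,q_s)$, each consisting of a point and a weight. Writing
$a_i=d(x_i,c)$, we require
\begin{equation}\label{eq:input}
0<a_i\le R\quad\text{and}\quad q_i\ge1/\sqrt N\quad\text{for all $i$},
\qquad\sum_{i=1}^sq_i\le1.
\end{equation}
The {\em class} of $i\in[s]$ is the integer $j\ge0$ with
$2^{-j}\le q_i<2^{1-j}$. To compute an {\em $r$-score} of $i$, where
$0\le r\le j$, let $\hat g$ be the average of $(a_i-d(x_i,v))_+$ over
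$$
m_{j,r}=\bigl\lceil2^{-j}(3/2)^rN\bigr\rceil
$$
fresh samples $v$. The score is $\widehat H(a_i)-\min\{\hat g,\,2q_iR\}$.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE If $s=0$, return $c$;
\STATE Build $\widehat H$ as in Lemma~\ref{lem:H};
\FOR{each nonempty class $j$}
\FOR{$r=0,1,\ldots,j-1$}
\STATE Pair up the surviving indices of class $j$, leaving at most one out;
\STATE In each pair, compute both $r$-scores and eliminate the index with the
larger one;
\ENDFOR
\STATE Compute a $j$-score of the survivor of class $j$, and call it final;
\ENDFOR
\STATE Let $x_0=c$ and give the index $0$ the final score $0$;
\RETURN $x_i$, where $i$ has the smallest final score;
\end{algorithmic}
\caption{Procedure {\sf select}. Ties are broken by a fixed rule.}
\label{fig:select}
\end{figure}

\begin{lemma}\label{lem:select}
Under~(\ref{eq:input}), {\sf select} takes $O(N)$ time and uses at most $30N$
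samples. Suppose also that the samples are uniform on a ball $B$, that
$\lambda\ge1$, and that $q_i^2N\ge\lambda$ for all $i\in[s]$. Fix an index $h$
such that either $h=0$ or $\mu_B(\Ball(x_h,a_h))\le2q_h$. Then with probability
at least $1-e^{-\lambda}$, the output $y$ satisfies
$$
f_B(y)\le f_B(x_h)+\beta R\sqrt{\lambda/N},
$$
where $x_0=c$ and $\beta$ is an absolute constant.
\end{lemma}
\begin{proof}
Assume $s\ge1$. Let $s_j$ be the size of class $j$, so that
$\sum_js_j2^{-j}\le1$. In particular, $s_j\le2^j$, and $j$ rounds leave exactly
one survivor in a nonempty class $j$. Such a class has $2^{-j}N>\sqrt N/2\ge1/2$,
whence $m_{j,r}\le2\cdot2^{-j}(3/2)^rN$. It forms at most $s_j2^{-r}$ pairs in
round $r$. So the number of samples used is at most
$$
6N+\sum_{j\ge0}\sum_{r\ge0}4s_j2^{-j}(3/4)^rN+\sum_{j\ge0}2(3/4)^jN
\le6N+16N+8N.
$$
There are $s\le\sqrt N$ indices, $O(s)$ scores and $O(\log(2N))$ classes, each
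with $O(\log(2N))$ rounds. Hence the remaining work also takes $O(N)$ time.

Put $\eta=R\sqrt{\lambda/N}$. Condition on a function $\widehat H$ satisfying
the bound of Lemma~\ref{lem:H}. Define $\psi_0=0$ and, for $i\in[s]$,
$$
g_i=\E\left[(a_i-d(x_i,{\boldsymbol v}))_+\right],\qquad
\psi_i=\widehat H(a_i)-\min\{g_i,\,2q_iR\}.
$$
If $h\neq0$, then $g_h\le R\,\mu_B(\Ball(x_h,a_h))\le2q_hR$.
So Eq.~(\ref{eq:split}) gives
\begin{equation}\label{eq:psi}
\begin{split}
f_B(x_i)-f_B(c)&\le\psi_i+O(\eta)\quad\text{for all $0\le i\le s$},\\
f_B(x_h)-f_B(c)&\ge\psi_h-O(\eta).
\end{split}
\end{equation}

Consider an $r$-score of an index $i$ of class $j$, and condition on everything
that precedes its computation. Apply Lemma~\ref{lem:truncate} with
$Z=(a_i-d(x_i,{\boldsymbol v}))_+/R$, $b=2q_i$ and
$u=\lambda+r+3\le(r+4)\lambda$. We have $m_{j,r}\ge(3/2)^rq_iN/2$ and
$q_iN\ge\sqrt{\lambda N}$. So, except with probability $2e^{-\lambda-r-3}$, the
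score differs from $\psi_i$ by at most
$$
R\left(\sqrt{\frac{8u}{(3/2)^rN}}+\frac{2u}{(3/2)^r\sqrt{\lambda N}}\right)
\le\eta_r\stackrel{\text{def.}}{=}4(r+4)(2/3)^{r/2}\,\eta.
$$
Call the score {\em accurate} if it is within $\eta_r$ of $\psi_i$. Note that
$\sum_r\eta_r=O(\eta)$.

If $h\ne0$, let $h_0=h$, and let $h_{r+1}$ be the winner of the pair containing
$h_r$ in round $r$, or $h_r$ itself if it is left out. We need accuracy only for
the two scores in each of these pairs and for the final scores. Among them, at
most three are $r$-scores for any given $r$. So they are all accurate except
with probability $\sum_{r\ge0}6e^{-\lambda-r-3}\le e^{-\lambda}/2$.

In that event, $\psi_{h_{r+1}}\le\psi_{h_r}+2\eta_r$ in every round. Thus some
index with a final score has a $\psi$-value of at most $\psi_h+2\sum_r\eta_r$.
This is also true if $h=0$. The last comparison loses at most $2\max_r\eta_r$,
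so the returned index $i$ has $\psi_i\le\psi_h+O(\eta)$. Now
apply~(\ref{eq:psi}) and add the failure probability of Lemma~\ref{lem:H}.
\end{proof}

Observe that Lemma~\ref{lem:select} needs only one of the weights to be
trustworthy, namely $q_h$. This spares us a union bound over all candidates.

\subsection{Finding the candidates}

Let $0<\delta\le1/3$. For an absolute constant $\kappa\ge1000$ to be fixed
later, set
$$
K=\lceil\kappa/\epsilon\rceil,\qquad L=\lceil\ln(6/\delta)\rceil.
$$
Draw a list $X$ of $15000KL$ points, uniform on $[n]$. Compress it by
Lemma~\ref{lem:compress} to a sorted list $C$ of $K$ points, in $O(K^2L)$ time,
and write $w=\mu_C$. Call $C$ {\em good} if
\begin{align}
|w(B)-\mu(B)|&\le\mu(B)/50+5/K&&\text{for all balls $B\ni\OPT$, and}
\label{eq:good1}\\
|w(B)-\mu(B)|&\le1/12&&\text{for all balls $B$.}\label{eq:good2}
\end{align}

\begin{lemma}\label{lem:good}
The list $C$ is good with probability at least $1-e^{-L}$.
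\end{lemma}
\begin{proof}
For the analysis, sort $[n]$ as $p_1=\OPT,p_2,\ldots,p_n$ by
Lemma~\ref{lem:sort}. We may regard each entry of $X$ as $p_{\lceil nU\rceil}$
for an independent uniform $U\in(0,1]$. Let $F(t)$ be the fraction of these
variables $U$ that are at most $t$. By Fact~\ref{fact:tails}(a), the inequality
$|F(j/K)-j/K|\le j/(50K)$ holds for all $j\in[K]$ except with probability
$\sum_{j\ge1}2e^{-2Lj}\le e^{-L}$. As $F$ is nondecreasing and $F(0)=0$, we then
have $|F(t)-t|\le t/50+2/K$ for all $t\in[0,1]$.

Every ball has the form $B=\{p_{i+1},\ldots,p_j\}$, so
$\mu_X(B)=F(j/n)-F(i/n)$. Moreover, $i=0$ if $\OPT\in B$. Adding the error
$3/K$ of Lemma~\ref{lem:compress} gives~(\ref{eq:good1}). For an arbitrary ball,
the total error is at most $1/25+7/K\le1/12$.
\end{proof}

Call a ball $B$ {\em heavy} if $w(B)\ge250/K$, and {\em light} otherwise. If $C$
is good and $\OPT\in B$, then~(\ref{eq:good1}) implies
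\begin{align}
49/51\le\mu(B)/w(B)&\le51/49&&\text{if $B$ is heavy,}\label{eq:heavy}\\
\mu(B)&\le300/K&&\text{if $B$ is light.}\label{eq:light}
\end{align}

Next we confine the search to a ball of radius $O(r^*)$. Choose an entry $c_0$
of $C$ and $\rho\ge0$ such that $w(\Ball[c_0,\rho])\ge3/4$, with $\rho$ as small
as possible. This takes $O(K^2)$ time, by one linear-time selection for each
entry of $C$. Define
$$
R=2\rho,\qquad B_0=\Ball[c_0,R].
$$
The ball $B_0$ is heavy, and any two of its points are within distance $R$.

\begin{lemma}\label{lem:root}
If $C$ is good, then $R\le10r^*$, $\mu(B_0)\ge2/3$ and $\OPT\in B_0$.
\end{lemma}
\begin{proof}
Markov's inequality gives $\mu(\Ball[\OPT,5r^*])\ge4/5$, so
$w(\Ball[\OPT,5r^*])\ge3/4$ by~(\ref{eq:good1}). This ball contains an entry of
$C$, which can serve as its center. Hence $\rho\le5r^*$.

Let $A=\Ball[c_0,\rho]\subseteq B_0$. By~(\ref{eq:good2}), $\mu(A)\ge2/3$.
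Suppose that $a=d(c_0,\OPT)$ exceeds $\rho$, as otherwise $\OPT\in A$. Then every
$v\in A$ has $d(\OPT,v)=a$ and $d(c_0,v)\le\rho$. Averaging
Lemma~\ref{lem:identity} over $v\in[n]$,
$$
0\le f(c_0)-f(\OPT)\le\frac13\,a-\frac23\,(a-\rho).
$$
So $a\le2\rho$.
\end{proof}

\subsection{The recursion}

A heavy ball $B\subseteq B_0$ is represented by the consecutive entries of $C$
that lie in it. If there are $t$ of them, the {\em pivot} $c$ of $B$ is the
$\lceil t/2\rceil$th. The {\em branches} of $B$ are the balls $\Ball(x,d(x,c))$
with $x\in B\setminus\{c\}$. They are contained in $B\setminus\{c\}$. If $x'$
lies in the branch $S=\Ball(x,d(x,c))$, then $d(x',c)=d(x,c)$, and so
\begin{equation}\label{eq:branch}
S=\Ball(x',d(x',c))\quad\text{for every $x'\in S$.}
\end{equation}
Thus the branches partition $B\setminus\{c\}$. Given one point of a branch, we
can test membership in that branch in $O(1)$ time. In particular, the heavy
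branches can be listed in $O((w(B)K)^2)$ time. The entries of $C$ in a branch
$S$ are consecutive and exclude the pivot, so
\begin{equation}\label{eq:half}
w(S)\le w(B)/2.
\end{equation}

A heavy ball $B$ at depth $k$ of the recursion gets the budget
$$
N(B,k)=(6/5)^k\,w(B)^2K^2L.
$$
Procedure {\sf champion}$(B,k,V)$ in Fig.~\ref{fig:champion} receives a list $V$
of $\lceil200N(B,k)\rceil$ points of $B$ and returns a point of $B$. All
branches draw their samples from the same initial part of $V$. The complete
algorithm is in Fig.~\ref{fig:main}.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE $c\leftarrow$ the pivot of $B$; $N\leftarrow N(B,k)$;
$P\leftarrow\emptyset$;
\FOR{each heavy branch $S$ of $B$}
\STATE $q\leftarrow w(S)/w(B)$;
\STATE Test which of the first $\lceil320qN\rceil$ entries of $V$ lie in $S$;
\IF{at least $\lceil200N(S,k+1)\rceil$ of them do}
\STATE $V_S\leftarrow$ the first $\lceil200N(S,k+1)\rceil$ such entries;
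\STATE Add the pair $(\text{\sf champion}(S,k+1,V_S),\,q)$ to $P$;
\ENDIF
\ENDFOR
\RETURN the output of {\sf select} on $R$, $N$, $c$, the last
$\lfloor30N\rfloor$ entries of $V$ and the pairs in $P$;
\end{algorithmic}
\caption{Procedure {\sf champion}$(B,k,V)$}
\label{fig:champion}
\end{figure}

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE Draw $X$ and compute $C$, $c_0$, $R$ and $B_0$;
\STATE Draw $400K^2L$ new points, independently and uniformly from $[n]$;
\STATE If fewer than $\lceil200N(B_0,0)\rceil$ of them lie in $B_0$, return
$c_0$;
\STATE $V\leftarrow$ the first $\lceil200N(B_0,0)\rceil$ of them that lie in
$B_0$;
\RETURN {\sf champion}$(B_0,0,V)$;
\end{algorithmic}
\caption{Algorithm {\sf fast median}}
\label{fig:main}
\end{figure}

For a heavy branch $S$, with $q$ and $N$ as in Fig.~\ref{fig:champion},
\begin{equation}\label{eq:budget}
200N(S,k+1)=240q^2N\quad\text{and}\quad q^2N\ge250^2(6/5)^kL\ge L+k.
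\end{equation}
As the branches are disjoint subsets of $B_0\setminus\{c\}$, every call to
{\sf select} satisfies~(\ref{eq:input}). By~(\ref{eq:half}), the loop reads only
the first $\lceil160N\rceil$ entries of $V$. Since $N\ge1$, these positions are
disjoint from those passed to {\sf select}.

\begin{lemma}\label{lem:time}
Algorithm {\sf fast median} always takes $O(K^2L)$ time.
\end{lemma}
\begin{proof}
Lines~1--4 take $O(K^2L)$ time. Consider a call {\sf champion}$(B,k,V)$,
excluding its recursive calls. Listing the heavy branches takes
$O((w(B)K)^2)=O(N)$ time. The membership tests take $O(N)$ time because the
values $q$ sum to at most $1$ and each has $qN\ge1$. By Lemma~\ref{lem:select},
{\sf select} takes $O(N)$ time as well.

The balls at depth $k$ are disjoint, and each has $w(B)\le2^{-k}$
by~(\ref{eq:half}). So their values $w(B)^2$ sum to at most $2^{-k}$, and their
budgets sum to at most $(3/5)^kK^2L$. Now sum over $k$.
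\end{proof}

\begin{lemma}\label{lem:champion}
Fix a good $C$, and let $V$ be uniform on $B_0$. With probability at least
$1-3.2e^{-L}$, {\sf champion}$(B_0,0,V)$ returns a point $y$ with
$f(y)\le r^*+O(R/K)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:root}, $\OPT\in B_0$. As long as $\OPT$ lies in a heavy branch
of $B_k$, call that branch $B_{k+1}$. This defines
$B_0\supset B_1\supset\cdots\supset B_t$. Let
$$
\Delta_k=\frac{2\beta R}{K}\sqrt{(k+1)(5/6)^k}.
$$
We prove the following claim for $k=t,t-1,\ldots,0$. If $V$ is uniform on $B_k$,
then, except with probability $\sum_{i=k}^t2e^{-L-i}$, the output $y$ of
{\sf champion}$(B_k,k,V)$ satisfies
$$
f(y)\le r^*+\frac{300R}{K}+\sum_{i=k}^t\Delta_i.
$$
The case $k=0$ proves the lemma, because $\sum_i\Delta_i=O(R/K)$ and
$2/(1-1/e)<3.2$.

Let $c$ be the pivot of $B_k$ and $N=N(B_k,k)$. Once the loop has ended, call an
index $h$ of the input to {\sf select} a {\em witness} if it satisfies the
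hypothesis of Lemma~\ref{lem:select} for $B=B_k$ and
$$
f(x_h)\le r^*+\frac{300R}{K}+\sum_{i=k+1}^t\Delta_i.
$$
We first show that a witness is likely to exist.

Suppose $k=t$. Either $c=\OPT$, or the branch $S=\Ball(\OPT,d(\OPT,c))$ is
light. In the latter case, Lemma~\ref{lem:identity} and~(\ref{eq:light}) give
$f(c)-r^*\le d(\OPT,c)\,\mu(S)\le300R/K$. So $0$ is always a witness.

Suppose $k<t$, and let $S=B_{k+1}$ and $q=w(S)/w(B_k)$. Applying
(\ref{eq:heavy}) to $S$ and to $B_k$,
\begin{equation}\label{eq:ratio}
0.9q\le\mu_{B_k}(S)\le2q.
\end{equation}
So the number of entries found in $S$ in line~4 of {\sf champion} is binomial
with mean at least $288q^2N$. By Fact~\ref{fact:tails}(a) with $\gamma=1/6$ and
by~(\ref{eq:budget}), the test in line~5 fails with probability at most
$e^{-4q^2N}\le e^{-L-k}$. Given which positions of $V$ hold points of $S$, the
entries at those positions are independent and uniform in $S$. Hence,
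conditioned on the test being passed, $V_S$ is uniform on $S$ and the induction
hypothesis applies. If the recursive call meets its bound, then the index of its
pair in $P$ is a witness by~(\ref{eq:branch}) and~(\ref{eq:ratio}).

In both cases, a witness exists except with probability
$e^{-L-k}+\sum_{i=k+1}^t2e^{-L-i}$. Condition on the first $\lceil160N\rceil$
entries of $V$, which determine $P$, and suppose that there is a witness $h$.
The samples passed to {\sf select} are still uniform on $B_k$.
By~(\ref{eq:budget}), Lemma~\ref{lem:select} applies with $\lambda=L+k$. Combine
it with~(\ref{eq:local}) and~(\ref{eq:heavy}): except with probability
$e^{-L-k}$,
$$
f(y)-f(x_h)\le2w(B_k)\,\beta R\sqrt{\frac{L+k}{(6/5)^kw(B_k)^2K^2L}}\le\Delta_k.
$$
This completes the induction.
\end{proof}

Only the calls on balls containing $\OPT$ have to succeed. This is why the
branches may share their samples.

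\begin{theorem}\label{thm:mc}
For all $0<\epsilon\le1$ and $0<\delta\le1/3$, algorithm {\sf fast median} takes
$O((\log(1/\delta))/\epsilon^2)$ time in the worst case and returns a
$(1+\epsilon)$-approximate $1$-median with probability greater than $1-\delta$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:time} gives the running time. By Lemma~\ref{lem:good}, $C$ is
good except with probability $e^{-L}$. Fix a good $C$. We have $\mu(B_0)\ge2/3$
and $\lceil200N(B_0,0)\rceil\le200K^2L$. So, by Fact~\ref{fact:tails}(a) with
$\gamma=1/4$, the algorithm stops in line~3 with probability at most $e^{-L}$.
Conditioned on its not stopping there, $V$ is uniform on $B_0$. By
Lemmas~\ref{lem:root} and~\ref{lem:champion}, the output $y$ then satisfies
$f(y)\le(1+O(1/K))r^*$ except with probability $3.2e^{-L}$.

The hidden constant does not depend on $\kappa$, so a sufficiently large
$\kappa$ makes the ratio at most $1+\epsilon$. The total failure probability is
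at most $5.2e^{-L}<\delta$.
\end{proof}

\section{Lower bound}

Like Chang's lower bound for Las Vegas algorithms~\cite{Cha17}, ours examines
what an algorithm does when all distances appear to be $1$. We hide a random
cluster, and bound the probability of missing it by Harris's inequality.

\begin{fact}[\cite{Har60}]\label{fact:harris}
Let ${\boldsymbol S}$ contain each element of $[n]$ independently with
probability $p$. If $\mathcal{F}_1,\ldots,\mathcal{F}_m$ are families of subsets
of $[n]$, each closed under taking subsets, then
$\Pr[{\boldsymbol S}\in\bigcap_i\mathcal{F}_i]\ge
\prod_i\Pr[{\boldsymbol S}\in\mathcal{F}_i]$.
\end{fact}

\begin{lemma}\label{lem:lower}
Let $n\ge512$, $0<\epsilon\le1/64$ and $0\le\delta\le1/3$. Suppose that an
algorithm outputs a $(1+\epsilon)$-approximate $1$-median of every ultrametric
on $[n]$ with probability at least $1-\delta$. Then its expected number of
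queries on the ultrametric with all nonzero distances equal to $1$ is
$\Omega(\min\{(\log(1/\delta))/\epsilon^2,\,n/\epsilon,\,n^2\})$.
\end{lemma}
\begin{proof}
For $S\subseteq[n]$ and distinct $x$ and $y$, let $d_S(x,y)=1/2$ if $x,y\in S$
and $d_S(x,y)=1$ otherwise. This defines an ultrametric. Let
$p=\max\{8\epsilon,\,64/n\}\le1/8$, and draw ${\boldsymbol S}$ as in
Fact~\ref{fact:harris}. By Fact~\ref{fact:tails}(a),
$|{\boldsymbol S}|\ge pn/2$ except with probability $e^{-pn/8}$.

If $|S|\ge pn/2$, then $|S|-1\ge pn/4\ge2\epsilon n$. Under $d_S$, a point of
$S$ then has total distance $n-1-(|S|-1)/2\le(1-\epsilon)(n-1)$ to all points,
whereas a point outside $S$ has total distance $n-1$. So no point outside $S$ is
a $(1+\epsilon)$-approximate $1$-median.

Fix the random choices of the algorithm and run it on $d_\emptyset$. Suppose
that it queries $Q$ pairs of distinct points and outputs $y$. By
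Fact~\ref{fact:harris}, with probability at least
$$(1-p)(1-p^2)^Q\ge\tfrac78\,e^{-2p^2Q},$$
the set ${\boldsymbol S}$ contains neither $y$ nor both points of any queried
pair. In that event, the algorithm receives the same answers on
$d_{\boldsymbol S}$ and outputs $y\notin{\boldsymbol S}$. Averaging over its
random choices and using Jensen's inequality,
$$
\tfrac78\,e^{-2p^2\E[Q]}\le\delta+e^{-pn/8}\le2\gamma,
\qquad\text{where }\gamma=\max\{\delta,\,e^{-pn/8}\}\le1/3.
$$
Hence $2p^2\E[Q]\ge\ln(1/\gamma)-\ln(16/7)\ge\frac15\ln(1/\gamma)$, that is,
$$
\E[Q]\ge\min\left\{\frac{\ln(1/\delta)}{10p^2},\;\frac{n}{80p}\right\}.
$$
The right-hand side is
$\Omega(\min\{(\log(1/\delta))/\epsilon^2,\,n/\epsilon\})$ if $p=8\epsilon$, and
$\Omega(n^2)$ if $p=64/n$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $0<\epsilon\le1$ and $0\le\delta\le1/3$, {\sc ultrametric $1$-median}
can be $(1+\epsilon)$-approximated with failure probability at most $\delta$ in
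worst-case time
$$
O\left(\min\left\{\frac{\log(1/\delta)}{\epsilon^2},\;
\frac{n}{\epsilon},\;n^2\right\}\right).
$$
For $n\ge512$ and $\epsilon\le1/64$, this is optimal up to a constant factor,
even if only the expected number of queries is counted.
\end{theorem}
\begin{proof}
Run whichever of the algorithms of Theorems~\ref{thm:det} and~\ref{thm:mc} has
the smaller time bound, using the former when $\delta=0$. Optimality is
Lemma~\ref{lem:lower}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of
Independence}.
\newblock Oxford University Press, 2013.

\bibitem{CKP26}
A.~Carmel, R.~Krauthgamer, and N.~Petruschka.
\newblock Optimal stable coresets for geometric median via uniform sampling.
\newblock arXiv:2606.30348, 2026.

\bibitem{Cha12}
C.-L. Chang.
\newblock Some results on approximate $1$-median selection in metric spaces.
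\newblock {\em Theoretical Computer Science}, 426:1--12, 2012.

\bibitem{Cha17}
C.-L. Chang.
\newblock A Las Vegas approximation algorithm for metric $1$-median selection.
\newblock arXiv:1702.03106, 2017.

\bibitem{Cha18}
C.-L. Chang.
\newblock Metric $1$-median selection: Query complexity vs.\ approximation
ratio.
\newblock {\em ACM Transactions on Computation Theory}, 9(4):20:1--20:23, 2018.

\bibitem{Cha20}
C.-L. Chang.
\newblock On ultrametric $1$-median selection.
\newblock {\em Theoretical Computer Science}, 828--829:65--69, 2020.
\newblock arXiv:1909.02400.

\bibitem{CM96}
B.~Chazelle and J.~Matou\v{s}ek.
\newblock On linear-time deterministic algorithms for optimization problems in
fixed dimension.
\newblock {\em Journal of Algorithms}, 21(3):579--597, 1996.

\bibitem{EMM06}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit
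and reinforcement learning problems.
\newblock {\em Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{FOPS17}
M.~Falahatgar, A.~Orlitsky, V.~Pichapati, and A.~T. Suresh.
\newblock Maximum selection and ranking under noisy comparisons.
\newblock arXiv:1705.05366, 2017.

\bibitem{HS11}
S.~Har-Peled and M.~Sharir.
\newblock Relative $(p,\epsilon)$-approximations in geometry.
\newblock {\em Discrete \& Computational Geometry}, 45(3):462--496, 2011.

\bibitem{Har60}
T.~E. Harris.
\newblock A lower bound for the critical probability in a certain percolation
process.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 56:13--20,
1960.

\bibitem{Hei01}
S.~Heinrich.
\newblock Multilevel Monte Carlo methods.
\newblock In {\em Large-Scale Scientific Computing}, LNCS 2179, pages 58--67,
2001.

\bibitem{Ind99}
P.~Indyk.
\newblock Sublinear time algorithms for metric space problems.
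\newblock In {\em Proceedings of the 31st Annual ACM Symposium on Theory of
Computing}, pages 428--434, 1999.

\bibitem{Ind00}
P.~Indyk.
\newblock {\em High-dimensional computational geometry}.
\newblock PhD thesis, Stanford University, 2000.

\bibitem{LTZ21}
P.~Lu, C.~Tao, and X.~Zhang.
\newblock Variance-dependent best arm identification.
\newblock arXiv:2106.10417, 2021.

\bibitem{Mat95}
J.~Matou\v{s}ek.
\newblock Approximations and optimal geometric divide-and-conquer.
\newblock {\em Journal of Computer and System Sciences}, 50(2):203--208, 1995.

\bibitem{ST83}
D.~D. Sleator and R.~E. Tarjan.
\newblock A data structure for dynamic trees.
\newblock {\em Journal of Computer and System Sciences}, 26(3):362--391, 1983.

\bibitem{ZT22}
R.~Zhou and C.~Tian.
\newblock Approximate top-$m$ arm identification with heterogeneous reward
variances.
\newblock arXiv:2204.05245, 2022.

\end{thebibliography}

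\end{document}
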